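# Tight Exponents for the Local Rate of Symmetric Consensus Based on $k$-hop Prescribed Performance Observers with Bounded Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the $k$-hop Prescribed Performance Observers of Zaccherini, Liu and Dimarogonas can speed up consensus. We consider $N$ single integrators with symmetric nonnegative task weights, bounded degrees, bounded controller gain, and funnel widths bounded from below. Speed is measured by the time constant near consensus, with an overshoot polynomial in $N$ allowed. All orders are up to powers of $\ln N$. On every graph whose diameter $D$ exceeds a constant multiple of $\ln^2N$, the time constant is at least $D^2$ without the input observer and at least $D^{4/3}$ with it, for every choice of $k$, weights and widths. Both exponents are attained on rings. The second is attained by a tuning rule that is locally stabilizing for all connected communication and task graphs and every controller gain. On the torus of side $n$ and dimension $d\ge2$, the optimal time constant is $n^2$ without the input observer and $n^{2d/(d+1)}$ with it.

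## I. Introduction

A multi-agent system can coordinate faster when its agents react to distant teammates. On a ring, adding couplings at a moderate distance $k$ multiplies the algebraic connectivity by a factor of order $k^2$. If communication is limited to one hop, however, distant states must be estimated, and the estimates lag behind the true values.

Zaccherini, Liu and Dimarogonas [1] introduced a $k$-hop Prescribed Performance State Observer (PPSO) and Input Observer (PPIO), which keep the estimation errors within predefined bounds. They showed that the PPIO can be dropped when the inputs are bounded, and that a set-ISS closed loop approaches a neighborhood of its goal set. Related designs give finite-time estimation through discontinuous corrections [2] and handle directed switching graphs [3]. These results do not say how much of the nominal convergence rate survives when the observer gains are finite.

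The closest lower bound we know is due to Olshevsky and Tsitsiklis [4], who proved that smooth averaging algorithms storing one real number per agent need quadratic time on a line. It does not cover $k$-hop observers, which store many numbers, and extra memory can indeed give linear time [5]. The trade-off between multi-hop coupling and latency is studied in [6], [7], where latency is modeled as a delay. Dimension-dependent limits of local feedback on tori were found in [8] for steady-state variance.

In this paper the lag is produced by the observers themselves, and the designer may choose $k$, all symmetric nonnegative task weights, and every funnel width, subject to a gain budget. For single integrators near consensus, with bounded degrees and polynomial overshoot, we obtain the following time constants up to logarithmic factors.

| Communication graph | PPSO only | PPSO and PPIO |
|---|---|---|
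| Any, with $D\gg\ln^2N$ (lower bound) | $D^2$ | $D^{4/3}$ |
| Ring or planar torus of side $n$ (optimum) | $n^2$ | $n^{4/3}$ |
| Torus of side $n$, dimension $d\ge3$ (optimum) | $n^2$ | $n^{2d/(d+1)}$ |

Thus the quadratic barrier persists however many states are estimated. The input observer, which is optional for the error guarantee of [1], breaks this barrier, but cannot reach the linear time of [5]. The bounds concern the architecture of [1] and are not bounds on arbitrary distributed algorithms.

Section II states the problem, and Section III derives the dynamics near consensus. Section IV proves the lower bounds. Section V gives the accelerating design, Section VI treats rings and tori, and Section VII concludes.

## II. Preliminaries and Problem Setting

**Notation:** $\mathbf 1$ is a vector of ones, $\|\cdot\|$ and $\|\cdot\|_\infty$ are the Euclidean and maximum norms and their induced norms, and $\operatorname{osc}z=\max_iz_i-\min_iz_i$. Vector inequalities are entrywise. For a matrix $M$, $s+M$ means $sI+M$.

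### A. Communication graph

The graph $\mathcal G$ is connected and undirected, with $N\ge2$ agents, degrees at most $\Delta$, and diameter $D$. Let $m_{ij}$ be the hop distance and $\mathcal N_j$ the set of neighbors of $j$. As in [3], agent $j$ is estimated by the agents of
$$\mathcal B_j=\{i:2\le m_{ij}\le k\}.$$
For $k=1$ there are no observers. Let $\mathcal H_j$ be the subgraph induced by $\{i:m_{ij}\le k\}$.

For $i\in\mathcal B_j$, put $h^i_j=|\mathcal N_i\cap\mathcal N_j|$. Dropping the superscript $i$ means stacking over $\mathcal B_j$. Let $M_j$ be the Laplacian of the subgraph induced by $\mathcal B_j$, plus $\operatorname{diag}(h_j)$. Then $M_j\mathbf 1=h_j$, and $M_j$ is positive definite [2, Lemma 2]. Its off-diagonal entries are nonpositive, so $M_j^{-1}$ has nonnegative entries.

### B. Agents, state and input estimates

The agents are scalar integrators,
$$\dot x_i=u_i=\sum_jc_{ij}\,\psi(\hat x^i_j-x_i),\tag{1}$$
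where $\hat x^i_j$ is the estimate of $x_j$ held by $i$, and $\hat x^i_j:=x_j$ for $j\in\mathcal N_i$. The function $\psi$ is $\mathcal C^2$ with $\psi(0)=0$ and $\psi'(0)=1$. The consensus controller simulated in [1] has this form with $\psi=\tanh$.

With $\xi_j=M_j(\hat x_j-x_j\mathbf 1)$ and $\mu_j=M_j(\hat g_j-u_j\mathbf 1)$, the observers of [1] are
$$\dot{\hat x}^i_j=\hat g^i_j-\frac{\Phi(\xi^i_j/\rho^i_j)}{\rho^i_j},\qquad
\dot{\hat g}^i_j=-\frac{\Phi(\mu^i_j/\omega^i_j)}{\omega^i_j},\qquad
\Phi(e)=\frac{2}{1-e^2}\ln\frac{1+e}{1-e}.\tag{2}$$
We say that this loop has *order* $q=2$. The loop of order $q=1$ has no PPIO, so the variables $\hat g$ are deleted. The widths $\rho^i_j,\omega^i_j$ are positive constants; Remark 2 covers shrinking funnels. Since $\Phi'(0)=4$, the observer gains at zero disagreement are
$$a^i_j=4/(\rho^i_j)^2,\qquad b^i_j=4/(\omega^i_j)^2 .$$

**Assumption 1.** $c_{ij}=c_{ji}\ge0$, and $c_{ij}=0$ unless $1\le m_{ij}\le k$.

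**Assumption 2.** For given $a,c>0$, all observer gains are at most $a$, and $\sum_jc_{ij}\le c$ for all $i$.

We write $\bar a=a\Delta$ and denote by $L_c$ the Laplacian of the weights $c_{ij}$.

**Remark 1.** Some gain budget is necessary, since multiplying all gains by a constant multiplies the local rate by that constant. Observer gain is also a communication cost: an explicit Euler implementation of an isolated observer is stable only if its step is at most $2/\max_i a^i_j$.

### C. Problem formulation

The *local start* with data $z\in\mathbb R^N$ is $x_i(0)=\hat x^i_j(0)=z_i$ and $\hat g^i_j(0)=0$, for $i\in\mathcal B_j$. No agent then has initial knowledge of distant states.

**Definition 1.** For $K\ge1$ and $r>0$, the loop is *$(K,r)$-convergent* if, for every local start with $\operatorname{osc}z$ sufficiently small, the solution stays in the funnels and satisfies
$$\operatorname{osc}x(t)\le Ke^{-rt}\operatorname{osc}z\qquad\text{for all }t\ge0.\tag{3}$$

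We call $K$ the overshoot and $1/r$ the time constant. A lower bound on $1/r$ also applies to any guarantee that covers more initial conditions.

**Problem 1.** Given $\mathcal G,a,c,K$ and $q$, find the largest rate $r$ achievable by choosing $k$, the weights and the widths under Assumptions 1 and 2.

## III. Dynamics near Consensus

Let $A_j=\operatorname{diag}(a_j)$ and $B_j=\operatorname{diag}(b_j)$. The linearization of (1)–(2) at consensus is
$$\begin{aligned}
\dot x_i&=u_i=\textstyle\sum_jc_{ij}(\hat x^i_j-x_i),\\
\dot{\hat x}_j&=\hat g_j-A_jM_j(\hat x_j-x_j\mathbf 1),\qquad
\dot{\hat g}_j=-B_jM_j(\hat g_j-u_j\mathbf 1).
\end{aligned}\tag{4}$$
Denote its system matrix by $\mathcal A$. The vector with all states and state estimates equal to one, and $\hat g=0$, lies in the kernel of $\mathcal A$.

**Lemma 1.** (i) If the loop is $(K,r)$-convergent, then (4) satisfies (3) for every local start.

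(ii) Suppose (4) satisfies (3) for every local start, zero is a simple eigenvalue of $\mathcal A$, and all other eigenvalues have real part less than $-r$. Then the loop is $(K+1,r)$-convergent.

*Proof.* For (i), apply (3) to $\varepsilon z$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$ with $t$ fixed.

For (ii), the loop is invariant under adding one constant to all states and state estimates. On the quotient space its vector field is $\mathcal C^2$ near the origin, and all eigenvalues of the Jacobian have real part less than $-r$. Small solutions therefore exist for all time and are $O(\operatorname{osc}z)e^{-rt}$. By variation of constants, they differ from the solutions of (4) by $O((\operatorname{osc}z)^2)e^{-rt}$. ∎

Capital letters denote Laplace transforms of the solution of (4) from a local start. Put $R^A_j=(s+A_jM_j)^{-1}$ and $R^B_j=(s+B_jM_j)^{-1}$. For $q=2$ we have $\hat G_j=(\mathbf 1-sR_j^B\mathbf 1)(sX_j-z_j)$. Hence $\hat X_j=(\mathbf 1-\kappa_j)X_j+y_j$, where
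$$\begin{array}{lll}
q=1:&\kappa_j=sR^A_j\mathbf 1,&y_j=R^A_jz|_{\mathcal B_j},\\[2pt]
q=2:&\kappa_j=s^2R^A_jR^B_j\mathbf 1,\quad&y_j=R^A_jz|_{\mathcal B_j}-R^A_j(\mathbf 1-sR^B_j\mathbf 1)z_j .
\end{array}\tag{5}$$
Set $\kappa^i_j=y^i_j=0$ for neighbors. Then $P(s)X=F(s)$, with
$$[PX]_i=sX_i+\sum_jc_{ij}\big(X_i-(1-\kappa^i_j)X_j\big),\qquad F_i=z_i+\sum_jc_{ij}y^i_j.\tag{6}$$

The lag $\kappa_j(s)$ vanishes to order $q$ at $s=0$. This accounts for the different exponents below.

## IV. Lower Bounds on the Time Constant

For real $s>0$, the coefficients $1-\kappa^i_j$ turn out to be nonnegative, even though the loop with the PPIO is not a positive system. We use this to show that distant agents barely influence each other at large $s$, which is incompatible with fast consensus.

### A. Spatial decay of the estimates

The first lemma is a version of the exponential weighting argument of Combes and Thomas [9].

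**Lemma 2.** On a subset of the agents, let $w_{ij}=w_{ji}\ge0$ have row sums $w_i\le w$. Let $s,\gamma>0$ and $|\ell_i-\ell_j|\le m_{ij}$. Suppose that $T_{ij}\ge0$ and $T_{ij}\cosh(\gamma m_{ij})\le1+s/(2w)$ whenever $w_{ij}>0$. If $sX_i+\sum_jw_{ij}(X_i-T_{ij}X_j)=F_i$ for all $i$, then
$$\max_ie^{\gamma\ell_i}|X_i|\le\frac{2\sqrt N}{s}\max_ie^{\gamma\ell_i}|F_i|.$$

*Proof.* Put $v_i=e^{\gamma\ell_i}|X_i|$ and $f_i=e^{\gamma\ell_i}|F_i|$. The equations give
$$\sum_i(s+w_i)v_i^2\le f^\top v+\Big(1+\frac s{2w}\Big)\sum_{i,j}w_{ij}\frac{e^{\gamma(\ell_i-\ell_j)}}{\cosh(\gamma m_{ij})}v_iv_j.$$
Symmetrizing in $i,j$ bounds the double sum by $\sum_{i,j}w_{ij}v_iv_j\le\sum_iw_iv_i^2$. Thus $\frac s2\|v\|^2\le f^\top v$, which implies the claim. ∎

Define the lag at maximal gains by
$$\underline\kappa_j(s)=s^q(s+aM_j)^{-q}\mathbf 1.$$
We estimate it through a displacement bound of Carne–Varopoulos type [10].

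**Lemma 3.** Let Assumption 2 hold, $N\ge16$, $s>0$, $i\in\mathcal B_j$ and $m=m_{ij}$.

(i) $0\le\underline\kappa^i_j\le\kappa^i_j\le1$, and $\underline\kappa^i_j$ is nondecreasing in $s$.

(ii) Let $1/N\le\theta\le1$ and $s\ge4\bar a\theta^2$. Then $1-\underline\kappa^i_j\le N^4e^{-\theta m}$. If $z\in\{0,1\}^N$ and $\ell_i$ is the distance from $i$ to the support of $z$, then $s|y^i_j|\le N^4e^{-\theta\ell_i}$.

(iii) If $20\ln N\le\Lambda\le m$, then
$$\underline\kappa^i_j\ge\frac18\min\Big\{1,\frac{sm^2}{8\bar a\Lambda}\Big\}^q.$$

*Proof.* Let $W$ be the random walk on $\mathcal H_j$ that starts at $i$ and crosses each incident edge at rate $a$. Let $\tau$ be its hitting time of $\mathcal N_j$. Let $e_1,e_2$ be exponential times of rate $s$, independent of each other and of $W$. Then
$$\underline\kappa^i_j=\Pr(\tau>e_1+\dots+e_q),$$
which is nondecreasing in $s$.

The matrices $-A_jM_j$ and $-B_jM_j$ generate time changes of $W$, killed on $\mathcal N_j$, whose clocks run at speed at most one. By (5), $\kappa^i_j$ is the probability of surviving the first dynamics for time $e_1$ and, if $q=2$, the second for a further time $e_2$. This proves (i).

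Let $\tau_p$ be the first time at which $W$ is in $S=\{v:m_{iv}\ge p\}$, so that $\tau\ge\tau_{m-1}$. For $1/N\le\theta\le1$, put $\sigma=2\bar a\theta^2$ and $f=(\sigma+aL)^{-1}\mathbf 1_S$, where $L$ is the Laplacian of $\mathcal H_j$. Since $\cosh\theta\le1+\theta^2$, Lemma 2 applies with edge weights $a$, $w=\bar a$, $T=1$, exponent $\theta$ and the function $v\mapsto\max\{p-m_{iv},0\}$. It gives $f_i\le2\sqrt Ne^{-\theta p}/\sigma$.

On the other hand, $W$ leaves each vertex at rate at most $\bar a$, so
$$f_i=\mathbb E\int_0^\infty e^{-\sigma t}\mathbf 1_S(W_t)\,dt\ge\frac{\mathbb Ee^{-\sigma\tau_p}}{\sigma+\bar a}.$$
Consequently,
$$\mathbb Ee^{-\sigma\tau_p}\le\sqrt N(2+\theta^{-2})e^{-\theta p}\le N^3e^{-\theta p}.\tag{7}$$

For $s\ge2\sigma$, Markov's inequality yields
$$\Pr(\tau_p\le e_1+e_2)\le\mathbb Ee^{\sigma(e_1+e_2-\tau_p)}\le4N^3e^{-\theta p}.$$
Taking $p=m-1$ gives the first bound in (ii). Taking $p=\ell_i$ gives $0\le[sR^A_jz|_{\mathcal B_j}]_i\le4N^3e^{-\theta\ell_i}$. For $q=2$, the term subtracted from this in $sy^i_j$ is $([sR^A_j\mathbf 1]_i-\kappa^i_j)z_j$, which lies between $0$ and $(1-\kappa^i_j)z_j$. Since $z_j=1$ implies $m\ge\ell_i$, the second bound follows.

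For (iii), take $\theta=\Lambda/m$ and $t=m^2/(4\bar a\Lambda)$, so that $\sigma t=\Lambda/2$. By (7), $\Pr(\tau\le t)\le N^3e^{1-\Lambda/2}\le\frac12$. Each $e_l$ is at most $t/2$ with probability at least $\frac12\min\{1,st/2\}$. Independence gives the result. ∎

### B. From spatial decay to convergence rates

For an overshoot $K$, define
$$\Lambda=20\ln(KN),\qquad\gamma=\frac{2\Lambda}{D},\qquad s_*=\frac{16(\bar a+c)\Lambda^4}{D^2}.$$

**Lemma 4.** Let Assumptions 1 and 2 hold, let the loop be $(K,r)$-convergent, and let $D\ge2\Lambda^2$. Suppose $s_0\ge s_*$ satisfies
$$\gamma^2m_{ij}^2-\underline\kappa^i_j(s_0)\le\frac{s_0}{2c}\quad\text{whenever } i\in\mathcal B_j\text{ and }\Lambda\le m_{ij}\le\frac1{4\gamma}.\tag{8}$$
Then $r\le\Lambda s_0$.

*Proof.* From $N>D\ge2\Lambda^2$ we get $N>380$ and $\Lambda>100$. Fix $s\ge s_0$. Lemma 3(ii) applies with $\theta=\Lambda\gamma$. We claim that, whenever $c_{ij}>0$,
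$$(1-\kappa^i_j)\cosh(\gamma m_{ij})\le1+s/(2c).\tag{9}$$
If $m_{ij}>1/(4\gamma)$, the left side is at most $N^4e^{-(\Lambda-1)/4}\le1$. Otherwise it is at most $1+\gamma^2m_{ij}^2-\kappa^i_j$. For $m_{ij}\ge\Lambda$, (9) then follows from (8) and Lemma 3(i). For $m_{ij}<\Lambda$, it follows from $\gamma^2\Lambda^2\le s_*/(2c)$.

Choose agents $i_0,i_1$ at distance $D$, and let $z$ be the indicator of the agents within distance $D/2$ of $i_1$. With $\ell$ as in Lemma 3(ii), we have $\ell_{i_0}\ge D/2$. Since $s\ge c/N^2$,
$$e^{\gamma\ell_i}|F_i|\le1+cN^4/s\le2N^6.$$
By Lemma 3(i), $P(s)$ is strictly diagonally dominant, so the rational function $X=P^{-1}F$ is finite at $s$. Lemma 2 gives $|sX_{i_0}|\le N^7e^{-\Lambda}$. The data $\mathbf 1-z$ produce the solution $\mathbf 1-x(t)$, so the same argument gives $|1-sX_{i_1}|\le N^7e^{-\Lambda}$.

By Lemma 1(i), $f=x_{i_1}-x_{i_0}$ satisfies $|f(t)|\le Ke^{-rt}$. Its transform $Y$ therefore exists for $\operatorname{Re}s>0$ and equals $X_{i_1}-X_{i_0}$ by analytic continuation. Hence
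$$|sY(s)-1|\le2N^{-13}K^{-20}\qquad(s\ge s_0).$$
Let $p=\lceil\ln2K\rceil$, so that $p2^p\le16K^2$. The binomial expansion gives
$$\begin{aligned}
\int_0^\infty f(t)(1-e^{-s_0t})^{p-1}s_0e^{-s_0t}dt
&=\sum_{l=0}^{p-1}(-1)^l\binom{p-1}{l}s_0Y((l+1)s_0)\\
&\ge\frac1p-2^pN^{-13}K^{-20}\ge\frac1{2p}.
\end{aligned}$$
Since $1-e^{-s_0t}\le s_0t$, the integral is at most $K(p-1)!\,(s_0/r)^p$. Thus $(r/s_0)^p\le2K\,p!\le(ep)^p$, and $r\le eps_0\le\Lambda s_0$. ∎

**Theorem 1.** Let Assumptions 1 and 2 hold, let the loop (1)–(2) be $(K,r)$-convergent, and let $D\ge2\Lambda^2$, where $\Lambda=20\ln(KN)$. Then, for every $k$,
$$r\le16\Lambda^5\,\frac{\bar a+c}{D^2}\qquad\text{without the PPIO},$$
$$r\le16\Lambda^3\,\frac{(\bar a^2c)^{1/3}}{D^{4/3}}+16\Lambda^5\,\frac{\bar a+c}{D^2}\qquad\text{with the PPIO}.$$

*Proof.* We verify (8), writing $m=m_{ij}$. If $s_0m^2\ge8\bar a\Lambda$, Lemma 3(iii) gives $\underline\kappa^i_j(s_0)\ge\frac18\ge\gamma^2m^2$. Suppose therefore that $s_0m^2<8\bar a\Lambda$.

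For $q=1$, take $s_0=s_*$. Then $\underline\kappa^i_j(s_0)\ge s_0m^2/(64\bar a\Lambda)\ge\gamma^2m^2$.

For $q=2$, take $s_0=s_*+16\Lambda^2(\bar a^2c)^{1/3}D^{-4/3}$. Maximizing a quadratic in $m^2$ gives
$$\gamma^2m^2-\underline\kappa^i_j(s_0)\le\gamma^2m^2-\frac{s_0^2m^4}{512\bar a^2\Lambda^2}\le\frac{128\bar a^2\Lambda^2\gamma^4}{s_0^2}\le\frac{s_0}{2c}.$$
Lemma 4 concludes both cases. ∎

For $k=D$ and $c_{ij}=c/N$, the controller with exact states has local rate $c$ on every graph. Theorem 1 shows that the closed-loop result [1, Theorem 4] cannot be strengthened to preserve this rate under a fixed gain budget and polynomial overshoot.

**Remark 2.** Suppose the widths converge to positive limits, as in [1], and (3) holds with the same $K,r$ for local starts at every initial time. The transition matrices of the linearization converge on bounded time intervals as the initial time grows. Hence (4), with the limiting gains, satisfies (3). The proof uses only this fact, so Theorem 1 applies to the limiting gains. For the same reason it covers any smooth corrections with linearization (4). It does not cover the discontinuous corrections of [2].

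## V. Acceleration by the $k$-hop Input Observer

Approaching the second bound requires a controller much faster than the estimates it uses. The difficulty is that $\kappa^i_j\ne\kappa^j_i$ in general, so the loop is not symmetric. We address this by widening the funnels of the agents exactly two hops from each target. All estimates then have nearly the same lag.

Let $H\ge1$ be an upper bound on $\max_j\|M_j^{-1}\mathbf 1\|_\infty$. Choose the widths so that
$$\alpha=\frac{a}{1000H},\qquad a^i_j=\begin{cases}\alpha/h^i_j,&m_{ij}=2,\\ a/2,&m_{ij}>2,\end{cases}\qquad b^i_j=2a^i_j.\tag{10}$$
These gains are at most $a$ and do not depend on the task weights.

**Theorem 2.** Let $\mathcal G$ be any connected graph and $k\ge2$. Let the weights satisfy Assumption 1, have row sums at most $c$, and have algebraic connectivity $\lambda=\lambda_2(L_c)>0$. With the gains (10), the loop of order two is $(K,r)$-convergent for
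$$r=\frac1{64}\min\Big\{\lambda,\frac{\alpha^2}{c}\Big\},\qquad K=250\sqrt N\Big(\frac{\bar a+c}{r}\Big)^2.$$

*Proof.* We verify the hypotheses of Lemma 1(ii). Rescale time and $\hat g$ in (4) so that $\alpha=1$. This divides $a,c,\lambda,r$ by $\alpha$ and leaves $K$ unchanged. Now $rc\le1/64$, and $\lambda\le2c$ gives $r\le\sqrt2/64$.

*Step 1: the lags are nearly equal.* Fix $j$ and omit it from the notation. Put $\varepsilon=10^{-3}$ and $Q=AM$, and let $\chi$ be the indicator of $\{i:m_{ij}>2\}$. By (10),
$$Q\mathbf 1=\mathbf 1-\chi,\qquad 0\le Q^{-1}\chi\le2\varepsilon\mathbf 1.$$
Hence $\|Q^{-1}\|_\infty=\|\mathbf 1+Q^{-1}\chi\|_\infty\le4/3$. The eigenvalues of $Q$ are real and positive, and thus at least $3/4$.

Since $e^{-Qt}$ has nonnegative entries, for $\operatorname{Re}s\ge-\frac12$ the entries of $R^A(s)$ are bounded in modulus by those of $(Q-\frac12)^{-1}=\sum_{l\ge0}2^{-l}Q^{-l-1}$. Also $R^B(s)=\frac12R^A(s/2)$. On this half-plane we therefore have
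$$\|R^A\|_\infty\le4,\qquad\|R^A\chi\|_\infty\le6\varepsilon,\qquad\|R^B\chi\|_\infty\le3\varepsilon.\tag{11}$$
The identities
$$(s+1)R^A\mathbf 1=\mathbf 1+R^A\chi,\quad(s+2)R^B\mathbf 1=\mathbf 1+2R^B\chi,\quad sR^AR^B=2R^B-R^A\tag{12}$$
give
$$\kappa=\frac{s^2}{(s+1)(s+2)}(\mathbf 1+\eta),\qquad\eta=(4R^B-R^A+2R^AR^B)\chi.\tag{13}$$
By (11), $\|\eta\|_\infty\le\delta:=42\varepsilon<1/22$. The function $\eta$ is analytic, and real on the real axis. Cauchy's estimate thus yields
$$\|\operatorname{Im}\eta(s)\|_\infty\le\delta\min\{1,4|\operatorname{Im}s|\}\qquad(\operatorname{Re}s\ge-\tfrac14).\tag{14}$$

*Step 2: $P(s)$ is invertible when $\operatorname{Re}s\ge-r$ and $|s|\ge6r$.* Let $X\in\mathbb C^N$ be a unit vector. Summing over ordered pairs with $m_{ij}\ge2$, define
$$V=\sum c_{ij}|X_i|^2,\qquad E=\tfrac12\sum c_{ij}|X_i-X_j|^2,\qquad Z=\sum c_{ij}\eta^i_j\overline{X_i}X_j.$$
Let $E_1\ge0$ be the analogue of $E$ for neighbors. Then $0\le E\le2V\le2c$, $|Z|\le\delta V$, and
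$$X^*PX=s+E_1+E+\frac{s^2}{(s+1)(s+2)}(V-E+Z).$$

Put $w=s+2r$, $\zeta=w/(w+2)$ and $\zeta_0=\operatorname{Re}\zeta$. We have $\operatorname{Re}w\ge r$, $|w|\ge4r$, $|s/w|\le\frac32$ and $|\zeta|^2\le\zeta_0\le1$. Moreover,
$$\operatorname{Re}\frac{s(s+1)}w=\operatorname{Re}\Big(w+1-4r-\frac{2r(1-2r)}w\Big)\ge\frac12-3r,\qquad\operatorname{Re}\frac{s+1}w\ge1,$$
$$\Big|\frac{s^2}{w(s+2)}-\zeta\Big|\le\frac{2r|s|}{|w||s+2|}+\frac{4r}{|s+2||w+2|}\le4r.$$
Since $|V-E+Z|\le2c$, it follows that
$$\operatorname{Re}\Big(\frac{s+1}{w}X^*PX\Big)\ge\frac12-3r-8rc+\Big[(1-\zeta_0)E+\zeta_0V+\operatorname{Re}(\zeta Z)\Big].\tag{15}$$

We show that the bracket is nonnegative. As $E\le2V$, its first two terms sum to at least $E/4+\zeta_0V/2$. Write $Z=Z_1+Z_2$ with $Z_1=\sum c_{ij}\eta^i_j|X_i|^2$. By Cauchy–Schwarz,
$$|\zeta Z_2|\le\delta\sqrt{2\zeta_0VE}\le\delta(\zeta_0V+E).$$
By (14) and $\min\{1,4|w|\}\le9|w|/(|w|+2)\le9|\zeta|$,
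$$|\operatorname{Re}(\zeta Z_1)|\le\zeta_0|Z_1|+|\zeta||\operatorname{Im}Z_1|\le10\delta\zeta_0V.$$
The bracket is therefore at least $(\frac14-\delta)E+(\frac12-11\delta)\zeta_0V\ge0$.

So the right side of (15) is at least $1/4$. Since $|w|/|s+1|\ge|w|/(|w|+1)\ge2r$, we obtain $|X^*PX|\ge r/2$, and thus $\|P(s)^{-1}\|\le2/r$.

*Step 3: the disc $|s|\le6r$.* Here (13) gives $|\kappa^i_j|\le24r^2$, so
$$\|P(s)-(s+L_c)\|\le24cr^2\le r.$$
On the boundary circle, the least singular value of $s+L_c$ is $6r$, because $\lambda\ge64r$. Every matrix on the segment from $s+L_c$ to $P(s)$ is therefore invertible there, and $\|P(s)^{-1}\|\le1/(5r)$. By the argument principle, $\det P$ has exactly one zero in the disc, counted with multiplicity. It is $s=0$, since $P(0)=L_c$.

Eliminating the observer variables from (4) gives
$$\det(s-\mathcal A)=\det P(s)\prod_j\det(s+Q_j)\det(s+2Q_j).$$
Hence zero is a simple eigenvalue of $\mathcal A$, and all others satisfy $\operatorname{Re}s<-r$ and $|s|>6r$.

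*Step 4: the overshoot.* From (4), $\|\mathcal A\|_\infty\le G:=4(\bar a+c)$. Let $\Gamma$ be the boundary of $\{\operatorname{Re}s<-r,\ 6r<|s|<2G\}$. It has length at most $11G$ and encloses all nonzero eigenvalues. For some constant $x_\infty$,
$$x(t)-x_\infty\mathbf 1=\frac1{2\pi\mathrm i}\oint_\Gamma e^{st}X(s)\,ds.$$

Let $\|z\|_\infty\le1$. On the outer arc, $\|X\|_\infty\le1/G$. On the rest of $\Gamma$, (5), (11) and (12) give $|y^i_j|\le13$, so $\|F\|_\infty\le1+13c\le4G$ and $\|X\|_\infty\le8\sqrt NG/r$. As $r\le1$,
$$\|x(t)-x_\infty\mathbf 1\|_\infty\le15\sqrt N(G/r)^2e^{-rt}.$$
After shifting $z$ so that $\|z\|_\infty=\frac12\operatorname{osc}z$, this gives (3) for (4), with constant $240\sqrt N((\bar a+c)/r)^2$. Lemma 1(ii) completes the proof. ∎

To bound $H$, we use standard facts on electrical networks [11, Ch. 2]. The entry $[M_j^{-1}]_{ii}$ is the largest in its row and equals the effective resistance from $i$ to $\mathcal N_j$. If $\mathcal R_j$ denotes the largest effective resistance from a vertex to $j$ in $\mathcal H_j$, then
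$$\|M_j^{-1}\mathbf 1\|_\infty\le|\mathcal B_j|\,\mathcal R_j\le k\,|\mathcal B_j|.\tag{16}$$

**Corollary 1.** Suppose $|\mathcal B_j|\le C_0k^d$ for all $j$ and $k$, and let $\lambda_{\mathcal G}$ be the algebraic connectivity of $\mathcal G$. Under Assumptions 1 and 2, every design with $k=1$ has $r\le c\lambda_{\mathcal G}$. Some design of order two has $r\ge C^{-1}\lambda_{\mathcal G}^{(2d+2)/(2d+3)}$, with $K$ as in Theorem 2 and $C$ depending only on $a,c,\Delta,C_0,d$.

*Proof.* Let $L$ be the Laplacian of $\mathcal G$. For $k=1$ we have $L_c\preceq cL$, and Lemma 1(i) gives the first claim. For the second, choose $L_c=c\,[I-(I-L/(2\Delta))^k]$. These weights are admissible, and $\lambda\ge\frac c2\min\{1,k\lambda_{\mathcal G}/(2\Delta)\}$. Apply Theorem 2 with $H=\max\{1,C_0k^{d+1}\}$ and $k=1+\lceil\lambda_{\mathcal G}^{-1/(2d+3)}\rceil$. ∎

## VI. Optimal Exponents on Rings and Tori

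Let $\mathcal G=\mathbb Z_n^d$ with $n\ge8$, so that $N=n^d$, $\Delta=2d$ and $D=d\lfloor n/2\rfloor$. In this section $C$ denotes constants depending only on $d,a,c$. For $d\ge3$, the lag is governed by the volume of the $k$-hop neighborhood, and Lemma 3(iii) must be sharpened.

**Lemma 5.** Let $d\ge2$, $k\ge3$ and $q=2$. Then $\mathcal R_j\le C\ln n$, and for all $i\in\mathcal B_j$ and $s>0$,
$$\underline\kappa^i_j(s)\ge C^{-1}\min\{s^2m_{ij}^{2d},\ \ln^{-2}n\}.\tag{17}$$

*Proof.* We bound the resistance by the random path method [11]. Take $j=0$ and, by reflection, a vertex of $\mathcal H_0$ with coordinates in $[0,n/2]$. Set its coordinates to zero one at a time. By the triangle inequality for resistance, it suffices to join $(p,p')$ to $(0,p')$ within a coordinate plane.

For $U$ uniform on $[0,1]$, follow the points
$$\big(p-t,\ p'+\lfloor U\min\{t,p-t\}\rfloor\big),\qquad t=0,\dots,p,$$
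changing the first coordinate before the second at each stage. This path stays in $\mathcal H_0$. Stage $t$ uses at most two edges, and any given edge is used in it with probability $O(1/(1+\min\{t,p-t\}))$. Different stages use different edges. The mean flow thus has energy $O(\ln n)$, and Thomson's principle gives $\mathcal R_j\le C\ln n$.

Omit the index $j$. We have $M\underline\kappa=s^2(s+aM)^{-2}h\ge0$. By the minimum principle, $\underline\kappa$ attains its minimum at distance two from $j$. The same inequality gives $\underline\kappa^{i'}\le2d\,\underline\kappa^{i}$ for adjacent $i,i'\in\mathcal B$. For $d\ge2$, the vertices at distance two or three form a connected set of bounded size. Since $h$ is supported at distance two and $\mathbf 1^\top h\le4d^2$, we get
$$\underline\kappa^i\ge C^{-1}h^\top\underline\kappa\qquad\text{for all }i\in\mathcal B.$$

Let $\nu_l$ be the eigenvalues of $M$, and $w_l$ the squared coefficients of $\mathbf 1$ in an orthonormal eigenbasis. Then $\sum w_l=|\mathcal B|$ and $\sum\nu_lw_l\le4d^2$. For $s\le a\min_l\nu_l$, Cauchy–Schwarz gives
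$$h^\top\underline\kappa=\sum_l\frac{s^2\nu_lw_l}{(s+a\nu_l)^2}\ge\frac{s^2}{4a^2}\sum_l\frac{w_l}{\nu_l}\ge\frac{s^2|\mathcal B|^2}{16a^2d^2}.$$
By (16), $\min_l\nu_l\ge1/(C|\mathcal B|\ln n)$. Monotonicity in $s$ and $|\mathcal B|\ge C^{-1}m_{ij}^d$ now give (17). ∎

**Theorem 3.** Fix $d\ge1$ and $a,c>0$. Let $r_q(n)$ be the supremum of the rates of $(N^5,r)$-convergent designs of order $q$ on $\mathbb Z_n^d$ under Assumptions 1 and 2. Put
$$\beta_1=2,\qquad\beta_2=\max\Big\{\frac43,\frac{2d}{d+1}\Big\}.$$
Then, for $q=1,2$ and all sufficiently large $n$,
$$C^{-1}n^{-\beta_q}\ln^{-2}n\le r_q(n)\le Cn^{-\beta_q}\ln^5n.$$

*Proof.* *Achievability.* For $q=1$, take $k=1$ and weights $c/(2d)$. The linear loop satisfies (3) with constant $2\sqrt N$ and rate $\lambda_2(L_c)\ge C^{-1}n^{-2}$. Apply Lemma 1(ii) with half this rate.

For $q=2$, let $d'=\max\{d,2\}$ and $k=\lceil n^{1/(d'+1)}\rceil$, so that $3\le k\le\sqrt n$ for large $n$. Give weight $c/(4d)$ to the displacements $\pm1$ and $\pm k$ along each axis. The eigenvalues of $L_c$ are
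$$\frac c{2d}\sum_{l=1}^d(2-\cos\vartheta_l-\cos k\vartheta_l),\qquad\vartheta_l\in\tfrac{2\pi}n\mathbb Z\cap(-\pi,\pi].$$
If $0<|\vartheta_l|\le\pi/k$, then $1-\cos k\vartheta_l\ge8k^2/n^2$. If $|\vartheta_l|>\pi/k$, then $1-\cos\vartheta_l\ge2/k^2\ge2k^2/n^2$. Hence $\lambda\ge ck^2/(dn^2)$.

By (16) and Lemma 5, we may take $H=2k^2$ for $d=1$ and $H=Ck^d\ln n$ for $d\ge2$. Theorem 2 gives
$$r\ge C^{-1}\min\{k^2n^{-2},\ k^{-2d'}\ln^{-2}n\}\ge C^{-1}n^{-\beta_2}\ln^{-2}n.$$
Its overshoot is $O(\sqrt N\,n^4)$, which is at most $N^5$ for large $n$.

*Optimality.* With $K=N^5$ we have $\Lambda=120d\ln n$, so $D\ge2\Lambda^2$ for large $n$. Theorem 1 settles $q=1$, and also $q=2$ for $d\le2$.

Let $q=2$ and $d\ge3$. Put $m_*=n^{1/(d+1)}$ and $s_0=2c\gamma^2m_*^2$. Then $s_0$ is of order $n^{-\beta_2}\ln^2n$ and exceeds $s_*$ for large $n$. We check (8) for $m=m_{ij}$ in three cases.

- If $m\le m_*$, then $\gamma^2m^2\le s_0/(2c)$.
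- If $s_0m^2\ge8\bar a\Lambda$, then $\underline\kappa^i_j(s_0)\ge\frac18\ge\gamma^2m^2$ by Lemma 3(iii).
- Otherwise $\gamma^2m^2=O(n^{\beta_2-2}\ln^2n)=o(\ln^{-2}n)$, and
$$\frac{s_0^2m^{2d}}{\gamma^2m^2}\ge4c^2\gamma^2m_*^{2d+2}=4c^2\gamma^2n^2\to\infty.$$
Thus (17) gives $\underline\kappa^i_j(s_0)\ge\gamma^2m^2$ for large $n$, uniformly over all designs.

Lemma 4 yields $r\le\Lambda s_0\le Cn^{-\beta_2}\ln^3n$. ∎

**Remark 3.** The case $d=1$ shows that neither exponent in Theorem 1 can be increased. On the ring, the construction achieves a rate of order $n^{-4/3}$ with no logarithmic loss, and each agent estimates only $O(n^{1/3})$ others. Estimating the entire network would improve the rate by at most logarithmic factors.

## VII. Conclusion and Future Work

For symmetric consensus of single integrators with bounded degrees, bounded gains and polynomial overshoot, we determined the best local time constant that the observers of [1] can provide on graphs of large diameter, up to logarithmic factors. It is $D^2$ with the state observer alone and $D^{4/3}$ with both observers. We also found the optimal exponent on tori of every dimension, and a tuning that is locally stabilizing for every controller gain.

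The results describe scaling, and the constants have not been optimized. The accelerated rate is proved only in a neighborhood of consensus, which may shrink with $N$. It remains open whether this rate can be attained from all initial conditions inside the funnels, and what the optimal exponents are for signed task weights.
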